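# Stable Guard Ranges: How Often Must Selective Hashing Move a Point?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective hashing stores each point in an index whose radius, the point's *guard range*, matches its $k$-th nearest neighbor distance. Insertions and deletions change these distances and force other points to move between indices. We ask how many moves are unavoidable on arbitrary data if a guard range may exceed the $k$-NN distance by a factor $C$. There is a sharp threshold. On $n\ge3k$ points, $\Theta(n)$ amortized moves per update are needed for $C<2$ in general metrics, and for $C\le\sqrt2$ in high-dimensional Euclidean space. For small $\varepsilon$, a lazy rule makes $O(k\varepsilon^{-1}\log\frac1\varepsilon)$ amortized moves at $C=2+\varepsilon$ in every metric space, and $O(k\varepsilon^{-2}\log\frac1\varepsilon)$ at $C=\sqrt2+\varepsilon$ in every Euclidean space. Both bounds are optimal once the data size and dimension are large enough, even for algorithms that know the future. At $C=2$ and fixed $k$, the answer for general metrics lies between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. All bounds count moves, not the time spent detecting them.

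## 1. INTRODUCTION

The distance from a point to its $k$-th nearest neighbor is a standard measure of local density. Selective hashing, proposed by Gao, Jagadish, Ooi and Wang [9], uses it to organize an index. Several radius-search structures are built, and each point goes to the one with the smallest radius that covers a prescribed number of its neighbors.

The place of a point therefore depends on the other points. When they change, it may have to leave one group of hash tables and join another. Gao et al. state that the amortized cost of an update does not depend on the data size, and their analysis of the index assumes smoothly varying density. High-dimensional data, however, often contain *hubs*, which are near neighbors of very many points [12]. Inserting the center of a regular simplex changes the nearest neighbor distance of every vertex at once.

We ask whether guard ranges can be kept stable with no assumption on the data. The starting observation is that a hub cannot change many distances by a large factor. Points within distance $s$ of a hub are within $2s$ of each other, so they can stand in for the hub when it leaves. This suggests that a slack slightly above 2 removes the dependence on the data size. We prove that it does, and we determine the cost as the slack approaches the threshold.

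We also allow slack in the rank. A guard range may lie anywhere between the $k$-NN distance and $C$ times the $K$-NN distance, where $k\le K<2k$. Let $w=K-k+1$, so that the abstract describes the case $w=1$. Table 1 shows the results.

**Table 1: Optimal amortized number of moves per update.** Here $0<\varepsilon\le1/8$. The lower bounds require $n$ to be large in terms of $k$ and $\varepsilon$, and the dimension is unrestricted.

| Spaces | Slack | Moves per update |
|---|---|---|
| All metrics | $1\le C<2$ | $\Theta(n/w)$ |
| All metrics | $C=2$ | $\Omega\big(\frac kw\frac{\log n}{\log(2k\log n)}\big)$ and $O\big(\frac kw\log^2n\big)$ |
| All metrics | $C=2+\varepsilon$ | $\Theta\big(\frac kw\,\varepsilon^{-1}\log\frac1\varepsilon\big)$ |
| Euclidean | $1\le C\le\sqrt2$ | $\Theta(n/w)$ |
| Euclidean | $C=\sqrt2+\varepsilon$ | $\Theta\big(\frac kw\,\varepsilon^{-2}\log\frac1\varepsilon\big)$ |

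Our contributions are the following.

- We identify a packing parameter, the *hub number*, which limits how stable guard ranges can be in a given metric space (Sections 2 and 3).
- We show that above the threshold, a lazy rule has amortized cost independent of the size, dimension and spread of the data. We also give a worst-case bound that is linear in the number of indices, and an algorithm that works at $C=2$ (Section 4).
- We construct update sequences on which no algorithm beats the bounds for the lazy rule by more than a constant factor (Section 5).

## 2. PRELIMINARIES

Let $(X,d)$ be a metric space. An *update sequence* is a list of datasets $P_0,\dots,P_T$, where update $t$ produces $P_t$ by inserting or deleting one point. A point inserted at a previously used location is a new point. Points of $P_0$ count as inserted at time 0. We assume $K+1\le|P_t|\le n$. At most $k$ points may share a location at one time.

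For a current point $p$, let $\rho_j(p)$ be the distance to its $j$-th nearest other point. Thus $\rho_k(p)>0$. Let $D_t(p,s)$ be the number of other points of $P_t$ within distance $s$ of $p$. At time $t$, we have $\rho_j(p)\le s$ exactly when $D_t(p,s)\ge j$.

**DEFINITION 1. (Validity and Recourse)** *A guard range $r(p)$ is valid at slack $C\ge1$ if*
$$\rho_k(p)\le r(p)\le C\rho_K(p).$$
*An algorithm must keep all ranges valid after every update. A move is a change in the range of an existing point. The algorithm has recourse $f$ if it makes at most $f\cdot(|P_0|+T)$ moves on every sequence.*

Our $k$ plays the role of the threshold $\mathcal B_k$ in [9]. The left inequality is what the recall analysis there needs, and the right one limits unnecessary checks. With radii spaced by a factor $c$, the selection rule of [9] has $K=k$ and $C=c$.

Throughout, put
$$m=\lfloor(k+K)/2\rfloor,\qquad h=m-k+1 .$$
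Then $K-m+1\ge h\ge w/2$, and so $K/h\le4k/w$. Logarithms without a base are binary.

**DEFINITION 2. (Hub Number)** *Points $p,p'$ are $(x,C)$-close if*
$$d(p,p')\le C\max\{d(x,p),d(x,p')\}.$$
*The hub number $N(C)$ is the supremum of $|S|$ over all $x\in X$ and all finite $S\subseteq X$ in which no two distinct points are $(x,C)$-close.*

**LEMMA 1.** *In every metric space, $N(2)=1$. In every Euclidean space, $N(C)\le C^2/(C^2-2)$ for $C>\sqrt2$.*

PROOF. The first claim is the triangle inequality. The second follows by Rankin's argument [13]. Put $x$ at the origin and suppose $s=|S|\ge2$, so that $x\notin S$. For distinct $u,v\in S$ with $\|u\|\le\|v\|$,
$$2\langle u,v\rangle<(2-C^2)\|v\|^2\le(2-C^2)\|u\|\|v\|.$$
The sum of the normalized vectors has squared norm less than $s-s(s-1)(C^2-2)/2$. This quantity must be positive, which gives the bound. □

**LEMMA 2.** *Suppose a set $S$ of data points can be ordered so that each point is $(x,C)$-close to fewer than $j$ later points. Then $|S|\le jN(C)$.*

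PROOF. Keep the first point, discard the points close to it, and repeat. Each step uses up at most $j$ points, and no two kept points are close. □

## 3. RE-SELECTION FRAMEWORK

We first measure the effect of a single hub. All our lower bounds fix the update sequence in advance and apply to every valid choice of ranges. They therefore hold for randomized algorithms and for algorithms that know the future.

**THEOREM 1 (COST OF A HUB).** *In any metric space, if an integer $s$ satisfies $2\le s\le\min\{N(C),\,n/k-1\}$, then every algorithm with slack $C$ has recourse at least $ks/w$.*

PROOF. Take $x$ and $S$ as in Definition 2, with $|S|=s$, and put $k$ points at each location of $S$. Repeatedly insert $w$ points at $x$ and then delete them. When $x$ is empty, every point $p$ has $\rho_k(p)>Cd(x,p)$. When all $w$ points are present, $\rho_K(p)\le d(x,p)$. No range is valid in both states, so every $w$ updates force $ks$ moves. □

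**COROLLARY 1.** *Let $n\ge3k$. The optimal recourse is $\Theta(n/w)$ in $\ell_1^n$ for $C<2$, and in $\ell_2^n$ for $C\le\sqrt2$. For fixed $C<\sqrt2$, Euclidean dimension $O(\log n)$ suffices.*

PROOF. Take $s=\lfloor n/k\rfloor-1\ge n/(2k)$, with $x$ at the origin. For $S$ use, respectively, standard basis vectors, a centered regular simplex, and random sign vectors. In the last case, Hoeffding's inequality shows that with positive probability all normalized inner products are below $1-C^2/2$.

For the upper bound, give each new point the range $\rho_m$, and reset every range to $\rho_m$ once in $h$ updates. Such a range stays in $[\rho_k,\rho_K]$ for $h-1$ further updates. □

The experiments in [9] use $c=1.2<\sqrt2$. At that slack, no rule has recourse independent of $n$ on arbitrary high-dimensional data.

Increasing $c$ does not help if each point must always use its smallest sufficient radius. We can scale the simplex so that its circumradius is an index radius, and every vertex still moves. Slack helps only if a point may stay in an index that is no longer its best one.

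This leads to the following framework. A point keeps its range while the range is valid. It then re-selects using the middle rank $m$, which leaves room for changes in both directions. The difficulty in the analysis is that one update can affect points at arbitrarily many distance scales.

## 4. ALGORITHM AND ANALYSIS

### 4.1 Lazy Re-selection

#### 4.1.1 Selection Algorithm

Fix $a\in[1,2]$ and $\gamma=1+\eta$ with $0<\eta\le1$, and let $C=a\gamma^2$. The index radii are the integer powers of $\gamma$. Write $\lceil\cdot\rceil_\gamma$ and $\lfloor\cdot\rfloor_\gamma$ for rounding up and down to such a power.

**Algorithm 1: LAZY** (applied to each point $p$ initially and after every update)

1. If $p$ is new, set $r(p)=\lceil\rho_m(p)\rceil_\gamma$.
2. If $r(p)<\rho_k(p)$, *raise* $r(p)$ to $\lceil\rho_m(p)\rceil_\gamma$.
3. If $r(p)>C\rho_K(p)$, *lower* $r(p)$ to $\lfloor C\rho_m(p)\rfloor_\gamma$.

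Every selected range lies in $[\rho_m,C\rho_m]$ and is therefore valid. At the moment a range $R'$ is selected, we have
$$R'/\gamma<\rho_m(p)\le R'\quad\text{after an insertion or a raise},\tag{1}$$
$$R'/C\le\rho_m(p)<R'/(a\gamma)\quad\text{after a lowering}.\tag{2}$$

#### 4.1.2 Cost Analysis

We charge each move to the updates that carried $p$'s neighbor distances across a narrow band. Let $\lambda=\lceil\log_\gamma(a\gamma)\rceil=O(1/\eta)$. A half-open interval whose endpoints have ratio $a\gamma$ contains at most $\lambda$ index radii.

*Raises.* A raise of $p$ from radius $R$ is *regular* if $\rho_m(p)\le R/(a\gamma)$ at some earlier time. Let $r_0$ be the first range of $p$. By (1), the raise is regular if $R\ge a\gamma r_0$. By (2), it is regular if $p$ was earlier lowered to a radius at most $R$. The latter must have happened if $R<r_0$, or if $p$ has been raised from $R$ before. Hence each point has at most $\lambda$ irregular raises.

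The *band* of a regular raise from $R$ at time $t$ is $[R/(a\gamma),R/a]$. For $s$ in the band, the raise *charges* update $u\le t$ at $s$ if

- $u$ deletes a point within distance $s$ of $p$, and
- $p$ is present and $D_v(p,s)<m$ at all times $v\in[u,t]$.

The count $D(p,s)$ was once at least $m$, and it is below $k$ at time $t$. Consider the period since it was last at least $m$. At least $h$ deletions in this period are charged at $s$.

*Lowerings.* Suppose $p$ is lowered from $R$ at time $t$. At some earlier time $t_0$, it received a range of at least $R$ by insertion or by a raise. Fix such a time. By (1),
$$D_{t_0}(p,R/\gamma)<m.\tag{3}$$
The band of this lowering is $[R/C,R/(a\gamma)]$. For $s$ in the band, the lowering charges update $u\in(t_0,t]$ at $s$ if

- $u$ inserts a point within distance $s$ of $p$, and $D_{u-1}(p,s)<K$, and
- $D_v(p,s)\ge m$ at all times $v\in[u,t]$.

The count is below $m$ at time $t_0$ and at least $K$ at time $t$. After it is last below $m$, consider the insertions that first bring it to $m,m+1,\dots,K$. All are charged at $s$, and there are at least $h$ of them.

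For either kind of move, draw $s$ uniformly from its band. The *payment* of update $u$ for the move is
$$\frac1h\Pr[\text{the move charges }u\text{ at }s].$$
Every regular raise and every lowering is paid at least 1 in total.

Now fix an update $u$, which inserts or deletes a point $x$. Let $P^-$ be whichever of $P_{u-1}$ and $P_u$ lacks $x$. Let $\sigma>0$ be the distance from $x$ to its $(K+1)$-th nearest point in $P^-$. We say that a move charges $u$ if it does so at some $s$.

**LEMMA 3.** *The moves that charge $u$ have the following properties.*

*(a) The payment of $u$ for a move from $R$ is at most $\frac1h\min\{1,8\sigma/(\eta R)\}$.*

*(b) At most $\lambda+2$ of them belong to any one point, and these start from different radii.*

*(c) At most $mN(a)$ of them start from any one radius.*

PROOF. (a) Suppose a move of $p$ charges $u$ at $s$. Then $s\ge d(p,x)$, and fewer than $K$ other points of $P^-$ lie within $s$ of $p$. By the triangle inequality, $s<d(p,x)+\sigma$. So $s$ is confined to an interval of length $\sigma$, while the band has length at least $\eta R/C\ge\eta R/8$.

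(b) Let the moves of $p$ that charge $u$ occur at times $t_1<\dots<t_z$, from radii $R_1,\dots,R_z$. We may assume $z\ge2$.

Suppose $u$ is a deletion, so these moves are raises. Throughout $[u,t_i]$ we have $\rho_m(p)>R_i/(a\gamma)$. By (2), no lowering in this period ends at a radius at most $R_i$. The range equals $R_i$ at time $t_i-1$, so it is at most $R_i$ throughout $[u,t_i-1]$. It follows that $R_1<\dots<R_z$.

The raise at $t_1$ thus ends at a radius at most $R_2$. That radius is also at least the value of $\rho_m(p)$ at time $t_1$, which exceeds $R_z/(a\gamma)$. Hence $R_2,\dots,R_z$ lie in $(R_z/(a\gamma),R_z]$, and $z\le\lambda+1$.

Suppose instead that $u$ is an insertion, so the moves are lowerings. Throughout $[u,t_i]$ we have $\rho_m(p)\le R_i/(a\gamma)$. By (1), no raise in this period ends at a radius at least $R_i$. So the range is at least $R_i$ throughout $[u,t_i-1]$, and $R_1>\dots>R_z$. The lowering at $t_1$ ends at a radius that is at least $R_2$ and at most $C\rho_m(p)\le\gamma R_z$. Hence $z\le3$.

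(c) By (b), the moves from a fixed radius $R$ belong to distinct points.

If they are raises, these points lie within $R/a$ of $x$, so any $(x,a)$-close pair is within distance $R$. Order the points by the time of the raise. When $p$ is raised, all later points in the order are present, and fewer than $k$ other points lie within $R$ of $p$. Lemma 2 gives at most $kN(a)$ points.

If they are lowerings, the points lie within $R/(a\gamma)$ of $x$, so any $(x,a)$-close pair is within $R/\gamma$. Order the points by decreasing $t_0$. Each point is present from its own $t_0$ until $u$. Thus at the time $t_0$ of $p$, all later points in the order are present. By (3) and Lemma 2, there are at most $mN(a)$ points. □

**THEOREM 2 (RECOURSE OF LAZY RE-SELECTION).** *Let $a\in[1,2]$ and $0<\eta\le1$. In any metric space, Algorithm 1 maintains slack $a(1+\eta)^2$ with recourse*
$$O\Big(\frac kw\,N(a)\,\frac1\eta\log\frac2\eta\Big).$$

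PROOF. We bound the total payment of an update $u$. A move from a radius $R<\sigma$ that charges $u$ belongs to a point of $P^-$ at distance less than $\sigma$ from $x$. There are at most $K$ such points. By Lemma 3(b), these moves cost at most $K(\lambda+2)/h$.

By Lemma 3(a) and (c), the moves from radii $R\ge\sigma$ cost at most
$$\frac{mN(a)}h\sum_{i\ge0}\min\Big\{1,\frac8{\eta\gamma^i}\Big\}\le\frac{mN(a)}h\Big(\log_\gamma\frac8\eta+1+\frac\gamma\eta\Big).$$
Finally, add $\lambda$ irregular raises per inserted point and use $K/h\le4k/w$. □

**COROLLARY 2.** *Let $0<\varepsilon\le1/8$. Algorithm 1 has recourse $O(\frac kw\varepsilon^{-1}\log\frac1\varepsilon)$ at slack $2+\varepsilon$ in every metric space, and $O(\frac kw\varepsilon^{-2}\log\frac1\varepsilon)$ at slack $\sqrt2+\varepsilon$ in every Euclidean space.*

PROOF. Take $a=2$ or $a=\sqrt2+\varepsilon/2$, respectively, and $\gamma=\sqrt{C/a}$. Then $\eta=\Theta(\varepsilon)$, and Lemma 1 bounds $N(a)$. □

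### 4.2 A Worst-case Bound

If the number of indices is bounded, a different rule limits the cost of every individual update.

**THEOREM 3 (WORST-CASE MOVES).** *Let $a\ge1$ and $\gamma>1$, and suppose all $k$-NN distances stay in $[1,\Phi]$. Let $H$ be the number of powers of $\gamma$ in $[1,a\gamma\Phi)$. With these $H$ radii, slack $a\gamma$ can be maintained with at most $(N(a)+2)kH$ moves in every update.*

PROOF. For each radius $R$, keep an edge-maximal graph on the data with degrees at most $k$ and edge lengths at most $R$. Call a point *saturated* if its degree is $k$. Radius $R$ *accepts* $p$ if $p$ is saturated or $\rho_k(p)\le R/a$. Let $r(p)$ be the smallest accepting radius. Then $\rho_k(p)\le r(p)<a\gamma\rho_k(p)$.

After an update at $x$, restore maximality greedily. An insertion adds at most $k$ edges, all at $x$. After a deletion, every new edge meets a formerly saturated neighbor of $x$, and each such neighbor has room for one edge. In both cases, at most $2k$ other points change degree.

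Any further point whose acceptance at $R$ changes is unsaturated and lies within $R/a$ of $x$. If two such points are $(x,a)$-close, they are adjacent by maximality. Each has degree below $k$, so Lemma 2 bounds their number by $kN(a)$. Summing over $R$ finishes the proof. □

### 4.3 Layered Re-selection

The preceding rules need more slack than the value at which the hub number is evaluated. We now remove this loss, which lets us treat $C=2$. The algorithm knows $n$ and uses arbitrary real ranges. It adapts the rebuilding and bounded in-degree techniques of [2, 4, 5].

**THEOREM 4 (RECOURSE WITHOUT EXTRA SLACK).** *Let $C\ge1$, let $b\ge2$ be an integer, and put $\ell=\lceil\log_bn\rceil$. In any metric space, slack $C$ can be maintained with recourse*
$$O\Big(\frac kw\big(N(C)\,\ell+b^2\ell^2\big)\Big).$$
*In particular, slack 2 can be maintained with recourse $O(\frac kw\log^2n)$.*

PROOF. Partition the data into layers $0,\dots,\ell$. Let $U_j$ be the number of points in layers $0,\dots,j$, and put $\theta_j=4mb^j$. We maintain $U_j\le\theta_j$, which is automatic for $j=\ell$. Each point has a *nominal range* $y(p)$, equal to $\infty$ in layer 0.

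*Rebuilding.* The procedure REBUILD$(j)$ empties layers $0,\dots,j$ into a set $G$. For $i=j,\dots,1$, as long as $|G|>2m$, it does the following.

1. Each point of $G$ in turn picks its $m$ nearest other points of $G$ that are not yet *full*. A point becomes full when it has been picked $2bm$ times.
2. The points that never became full form layer $i$. Each keeps its picks as *supporters* and sets $y(p)$ to the distance of the farthest one.
3. The full points discard their picks and become the new $G$.

The remaining points go to layer 0. At most $|G|/(2b)$ points become full in a stage, so step 1 always has enough candidates. If $U_j\le\theta_j$ beforehand, then afterwards
$$U_i\le\max\{2m,\ \theta_j/(2b)^{j-i}\}\le\theta_i/2\qquad(i<j).\tag{4}$$

Each point supports at most $2bm$ points of each layer. Moreover, if $p$ is in a layer $i\ge1$, then
$$\text{fewer than }m\text{ other points of layer }i\text{ are at distance less than }y(p)\text{ from }p.\tag{5}$$
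Indeed, all such points were available to $p$, so it picked them, and none is its farthest pick. A layer $i\ge1$ only loses points until it is rebuilt, so both properties persist.

*Updating.* Start by applying REBUILD$(\ell)$ to $P_0$. A point *enters* layer 0 when it is inserted, or when $h$ of its current supporters have been deleted. Process entries one at a time. After an entry, if some $U_i$ exceeds $\theta_i$, call REBUILD$(i+1)$ for the largest such $i$. Once all entries are processed, every point outside layer 0 has at least $m-h+1=k$ surviving supporters. Hence $\rho_k(p)\le y(p)$ for all $p$.

Next, *refresh* each point whose nominal range was assigned during the update or whose guard range is invalid. A refresh sets $r(p)=y(p)$ if $y(p)\le C\rho_m(p)$, and $r(p)=\rho_m(p)$ otherwise. Either choice is valid.

*Counting assignments.* A deletion removes a supporter from at most $2bm\ell$ points, so there are at most $T(1+2bm\ell/h)$ entries. An entry increases $U_i$ by at most one, and rebuilds at levels up to $i$ leave $U_i$ unchanged.

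By (4), a triggered REBUILD$(i+1)$ therefore comes at least $\theta_i/2$ entries after the last rebuild at a level above $i$. It reassigns at most $b\theta_i$ points. Each entry thus accounts for at most $1+2b\ell$ assignments, and the total is $|P_0|+O(Tb^2\ell^2m/h)$.

*Counting the other refreshes.* Let $Z(p)$ be the open ball of radius $y(p)/C$ about $p$. Suppose $r(p)$ becomes invalid and $y(p)$ has not been reassigned since the last refresh. Then at least $h$ updates have occurred in $Z(p)$ since that refresh:

- If it set $r(p)=y(p)$, then $Z(p)$ held fewer than $m$ other points. It must now hold at least $K$.
- If it set $r(p)=\rho_m(p)$, the closed ball of radius $r(p)$ lies in $Z(p)$. This ball held at least $m$ other points, fewer than $m$ of them at distance below $r(p)$. Now either the first count is below $k$ or the second is at least $K$.

Finally, fix an update location $x$ and a layer $i\ge1$, and consider the state just before the update. Order the layer's points with $x\in Z(p)$ by decreasing $y(p)$. A later point that is $(x,C)$-close to $p$ is at distance less than $y(p)$ from $p$. By (5) and Lemma 2, the layer has at most $mN(C)$ points with $x\in Z(p)$. Layer 0 has at most $4m$ points. So these refreshes number at most $T(4m+\ell mN(C))/h$. □

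Suppose $2\le N(C)\le n/k-1$. Theorems 1 and 4 then show that the optimal recourse of the space is $\frac kwN(C)$, up to a factor $O(\log^2n)$. If also $N(C)\ge n^\delta$ for a fixed $\delta>0$, taking $b=\lceil\sqrt{N(C)}\rceil$ makes this factor constant.

## 5. LOWER BOUNDS

Corollary 2 exceeds the cost $\frac kwN(C)$ of one hub by a factor of order $\varepsilon^{-1}\log\frac1\varepsilon$. We show that this factor is necessary. A hub can force moves at many scales at once, provided that earlier updates have pushed the ranges at those scales upward. We arrange for many hubs to share the cost of those earlier updates.

### 5.1 Hub Systems

**DEFINITION 3. (Hub System)** *Let $L,M,W$ be positive integers and put $Q=2kML$. An $(L,M)$-system at slack $C$ consists of radii $a_1,\dots,a_L>0$, disjoint sets $V_1,\dots,V_L\subseteq X$ of sites, called levels, and sets $H_0,\dots,H_{Q^L-1}$ of $W$ hubs each. Hubs are locations other than sites. We require:*

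*(S1) $V_j$ is partitioned into classes $V_{j,\nu}$, for $0\le\nu<Q^j$, each of size at most $2MW$.*

*(S2) For each $j$, every hub in $H_\tau$ is assigned $M$ sites of $V_{j,\,\tau\bmod Q^j}$ within distance $a_j$ of it. No site is assigned to two hubs of the same $H_\tau$.*

*(S3) Every site of level $j$ is at distance more than $Ca_j$ from every other site of level at least $j$.*

**LEMMA 4.** *If $X$ contains an $(L,M)$-system at slack $C$ and $n\ge k(1+\sum_j|V_j|)$, then every algorithm with slack $C$ has recourse at least $kML/(4w)$.*

PROOF. Put $k$ points at each site. Round $\tau=0,1,2,\dots$ has two steps.

1. Let $J$ be the largest $j\in\{0,\dots,L\}$ such that $Q^j$ divides $\tau$. Delete the points of all levels below $J$. Then insert them again, in decreasing order of level.
2. For each hub of $H_{\tau\bmod Q^L}$ in turn, insert $w$ points there and delete them.

Level $L$ is never deleted and holds at least $2k\ge K+1$ points, so the sequence is admissible.

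Fix $j$ and a block of $Q^j$ rounds starting at a multiple of $Q^j$. In step 1 of its first round, there is a moment when exactly the levels $j,\dots,L$ are present, and after which no point of level $j$ is deleted during the block. By (S3), every point of level $j$ then has $r(p)\ge\rho_k(p)>Ca_j$.

When a hub holds $w$ points, each point at one of its assigned level-$j$ sites has $\rho_K(p)\le a_j$. Such a point has $r(p)\le Ca_j$, so it has moved. By (S2), no level-$j$ site is used twice in the block. Summing over levels, there are at least $kMLW$ moves per round.

Step 2 costs $2wW$ updates per round. A level $i<L$ is replaced once every $Q^{i+1}$ rounds, at a cost of at most $4kMWQ^i$ updates. Step 1 therefore costs at most $4kMLW/Q=2W$ updates per round on average. The average total is at most $4wW$, and the claim follows as the number of rounds grows. □

### 5.2 General Metrics

**THEOREM 5 (LOWER BOUND FOR GENERAL METRICS).** *Let $0\le\varepsilon\le1/8$ and $n\ge4k^2$. There is a finite metric space in which every algorithm with slack $2+\varepsilon$ has recourse*
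$$\Omega\Big(\frac kw\min\Big\{\frac1\varepsilon\log\frac1\varepsilon,\ \frac{\log n}{\log(2k\log n)}\Big\}\Big),$$
*where the first term is infinite if $\varepsilon=0$.*

PROOF. Choose $\eta\in(\varepsilon,1]$, put $a_j=(1+\eta)^{j-1}$, and take $L$ with $\eta a_L\le2$. Let $M=W=1$.

Form a bipartite graph with hubs $\tau\in\{0,\dots,Q^L-1\}$ and sites $(j,\nu)$, where $0\le\nu<Q^j$. Join $\tau$ to $(j,\tau\bmod Q^j)$ by an edge of length $a_j$. Define the metric as the minimum of $3a_L$ and the shortest-path distance. Conditions (S1) and (S2) are immediate.

Consider a path between distinct sites of levels $j\le j'$. If it has two edges, then $j'>j$, because a hub has one neighbor per level. Its length is then at least $a_j+a_{j+1}=(2+\eta)a_j$. Otherwise it has at least four edges, and its length is at least $2a_j+2\ge(2+\eta)a_j$. This proves (S3).

Lemma 4 gives recourse at least $kL/(4w)$ whenever $n\ge(2kL)^{L+1}$. This size condition permits $L=\Omega(\log n/\log(2k\log n))$. If $\varepsilon>0$, take $\eta=2\varepsilon$, so that $\eta a_L\le2$ permits $L=\Omega(\varepsilon^{-1}\log\frac1\varepsilon)$. If $\varepsilon=0$, a small enough $\eta$ permits any $L$. □

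### 5.3 Euclidean Space

Here each hub must reach $\Omega(1/\varepsilon)$ sites per level. We give the edges at a hub slightly obtuse angles within each level, and make all other edge directions orthogonal. These directions are inconsistent around cycles, so we first unwind the graph into a cover. Related covers are used to embed graphs of large girth in [1, 10].

**THEOREM 6 (LOWER BOUND FOR EUCLIDEAN SPACE).** *Let $0<\varepsilon\le1/8$. If $n$ and the dimension are sufficiently large in terms of $k$ and $\varepsilon$, every algorithm with slack $C=\sqrt2+\varepsilon$ in Euclidean space has recourse $\Omega(\frac kw\varepsilon^{-2}\log\frac1\varepsilon)$.*

PROOF. Put $M=\lfloor1/(8\varepsilon)\rfloor$ and $\eta=1/(4M)$. Then $\eta=\Theta(\varepsilon)$ and $C^2<2+4\varepsilon\le2+2\eta$. Put $a_j^2=(1+2\eta)^{j-1}$, and let $L$ be the largest integer with $\eta a_L^2\le1$. We have $ML=\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$. By Lemma 4, it suffices to construct a finite $(L,M)$-system.

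*The graph.* Let $G_0$ have hub vertices $\tau\in\{0,\dots,Q^L-1\}$ and site vertices $(j,i,\nu)$, where $1\le j\le L$, $1\le i\le M$ and $0\le\nu<Q^j$. Join $\tau$ to every $(j,i,\tau\bmod Q^j)$ by an edge of level $j$.

Fix an integer $g\ge4a_L^2$. Free groups are residually finite, meaning that every nonidentity element survives in some finite quotient. Hence there is a finite group $\Gamma$ with elements $s_e$, one per edge of $G_0$, such that no nonempty reduced word of length below $g$ in these elements is the identity.

Let $G=(V,E)$ have vertex set $V(G_0)\times\Gamma$. For each edge $e=\tau v$ of $G_0$ and each $\xi\in\Gamma$, join $(\tau,\xi)$ to $(v,\xi s_e)$. A cycle in $G$ spells a reduced word equal to the identity, so $G$ has girth at least $g$. Vertices and edges inherit their types and levels from $G_0$.

*The vectors.* The $M$ level-$j$ edges at a hub vertex of $G$ form a *block*. Give them vectors $u_e$ with
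$$\|u_e\|^2=a_j^2,\qquad\langle u_e,u_{e'}\rangle=-\eta a_j^2\quad(e\ne e'),$$
and put different blocks in orthogonal subspaces. Every eigenvalue of this Gram matrix is at least $(1+\eta-\eta M)a_j^2\ge3/4$. So the vectors exist, and for all real coefficients $f_e$,
$$\Big\|\sum_ef_eu_e\Big\|^2\ge\frac34\sum_ef_e^2.\tag{6}$$

*The locations.* Define a linear map $\partial:\mathbb Z^E\to\mathbb Z^V$ by $\partial\mathbf1_e=\mathbf1_v-\mathbf1_t$, where $e$ joins hub vertex $t$ to site vertex $v$. For any $v\in V$ and $z\in\mathbb Z^E$, put
$$\phi(v,z)=\Big(\sum_ez_eu_e,\ \ 2a_L(\mathbf1_v-\partial z)\Big)$$
in the orthogonal sum of the two Euclidean spaces. By (6), $\phi$ is injective.

Choose an integer $B$ with $(1+1/B)^{|E|}\le2$, and let $W=|\Gamma|B^{|E|}$.

- $H_\tau$ consists of all $\phi(t,z)$ with $t$ lying over $\tau$ and $z\in\{1,\dots,B\}^E$.
- $V_{j,\nu}$ consists of all $\phi(v,z)$ with $v$ lying over some $(j,i,\nu)$ and $z\in\{1,\dots,B+1\}^E$.

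This gives (S1). For each edge $e=tv$, assign the site $\phi(v,z+\mathbf1_e)$ to the hub $\phi(t,z)$. Their difference is $(u_e,0)$, which has norm $a_j$ if $e$ has level $j$. A site vertex has at most one neighbor over $\tau$, so a site determines its hub in $H_\tau$. This gives (S2).

*Separation.* Take distinct sites $\phi(v,z)$ and $\phi(v',z')$ of levels $j\le j'$, and let $f=z'-z$. We show that their squared distance is at least $(2+2\eta)a_j^2$.

If $\partial f\ne\mathbf1_{v'}-\mathbf1_v$, the second component contributes at least $4a_L^2$. Otherwise, $f$ is a nonzero integer flow with boundary $\mathbf1_{v'}-\mathbf1_v$. If its support contains a cycle, then (6) gives at least $3g/4\ge3a_L^2$.

In the remaining case the support is a forest. A flow on a forest is determined by its boundary, so $v\ne v'$ and $f$ is the unit flow along a path from $v$ to $v'$. A hub vertex on the path, with path edges $e$ and $e'$, contributes $\pm(u_e-u_{e'})$. Contributions of different hub vertices are orthogonal, and
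$$\|u_e-u_{e'}\|^2\ge\|u_e\|^2+\|u_{e'}\|^2.$$
There are three possibilities.

- The path has two edges and $j'=j$. The squared distance is $(2+2\eta)a_j^2$.
- The path has two edges and $j'>j$. The squared distance is $a_j^2+a_{j'}^2\ge(2+2\eta)a_j^2$.
- The path has at least four edges. The squared distance is at least $2a_j^2+2\ge(2+2\eta)a_j^2$.

Since $C^2<2+2\eta$, this proves (S3). □

## 6. RELATED WORK

Selective hashing and guard ranges are due to Gao et al. [9]. They also propose a lazy strategy for insertion-heavy workloads, triggered by observed check rates, and evaluate it experimentally. Algorithm 1 is triggered by validity and handles deletions as well. Holding a value until it leaves a tolerance interval is a standard device, studied for a single signal in online tracking [14]. Our contribution is the geometric bound on how often this happens across all points together.

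For exact neighborhoods in $\mathbb R^D$, the number of points affected by an update is at most $k$ times a kissing number, which is exponential in $D$. Bounds of this type underlie incremental outlier detection [11]. Fichtenberger and Rohde [7] prove a tight version, and Lemma 2 uses the same greedy idea. Gan and Tao [8] introduce distance slack into the definition of core points to support dynamic density-based clustering in fixed dimension.

The closest earlier result that we know is Fan's lemma on stable nearest-neighbor scales [6, Lemma 5.1], developed for dynamic $k$-median. Fan observes that one point can become the nearest neighbor of many, and maintains approximate scales through witnesses. The lemma concerns the first nearest neighbor, and its worst-case repair count depends on the aspect ratio. Bhattacharya et al. [3, Lemma 9.4] maintain approximate nearest neighbor distances in Euclidean space, with a focus on update time. Our results cover every $k$ and locate the smallest slack at which the recourse is independent of $n$. Above that slack, our amortized bounds are independent of the aspect ratio and have matching lower bounds. Unlike [3, 6], we give no running-time guarantee.

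Theorem 4 builds on the logarithmic method of Bentley and Saxe [2] and the dynamic closest-pair structures of Eppstein [5] and Chan [4]. In particular, we follow [4] in setting aside points whose in-degree becomes too large.

## 7. CONCLUSION

Guard ranges can be maintained on arbitrary data with recourse independent of the data size exactly when the slack exceeds 2 in general metrics, or $\sqrt2$ in Euclidean spaces of unbounded dimension. Just above these thresholds, a simple lazy rule attains the optimal dependence on the neighbor count, the rank slack and the distance slack. Two questions remain open. At slack exactly 2, our bounds for fixed $k$ differ by a factor of $\log n\log\log n$. We also do not know how quickly the required moves can be found when the data are accessed only through LSH.
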